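\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{mydef}{Definition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\an}[1]{\|#1\|_{\mathrm{a}}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{Step #1.}\ }

\begin{document}
\title{\textbf{Limit Theorems for Square-Integrable Functionals of Free Linear Sequences with Bounded Innovations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

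\begin{abstract}
We study sums of nonlinear functionals of a linear sequence $X_j=\sum_r c_{j-r}\xi_r$ with square-summable coefficients and bounded, centered, free, identically distributed innovations. The law of the innovations is otherwise arbitrary, and a functional is any centered self-adjoint square-integrable function of finitely many terms. When the coefficients are summable, every functional satisfies the semicircular central limit theorem. The analogous classical statement is false. We also prove the central limit theorem for functionals of free Appell rank $k\ge2$ under the Breuer--Major condition $\sum_t|\rho(t)|^k<\infty$ on the covariance of $X$, and for a function of one scalar term whenever its own covariances are absolutely summable. Under normalizations growing faster than $\sqrt N$, the limit laws are those of an explicit semicircular model. This gives a non-central limit theorem for slowly decaying, regularly varying covariances. The main step is to show that a free analogue of differentiation is bounded on $L^2$ in the directions reached by the tail of the coefficients.
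\end{abstract}

\noindent\textbf{AMS Subject Classifications:} 46L54 $\cdot$ 60F05 $\cdot$ 60G10

\section{Introduction}

The theorem of Breuer and Major \cite{BM}, also proved by Giraitis and Surgailis \cite{GS}, says that a square-integrable function of a stationary Gaussian sequence with decaying correlations obeys the central limit theorem when its covariances are absolutely summable. Arcones \cite{Arc} treated functions of several terms. In free probability, Kemp, Nourdin, Peccati and Speicher \cite{KNPS} and Nourdin and Taqqu \cite{NT} obtained the analogue for polynomials of a stationary semicircular sequence, and \cite{NT} also contains the non-central limit theorem. Wang \cite{Wang} passed from polynomials to continuous functions. These results rest on the orthogonality of Chebyshev polynomials of correlated semicircular elements. In his last section, Wang recalls the theorems of Avram and Fox \cite{AF} for non-Gaussian sequences, with linear sequences as the example, and leaves open how to carry them into free probability.

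In classical probability, leaving the Gaussian class requires additional regularity. The limit theorems of Surgailis \cite{Sur} and Giraitis \cite{Gir} for linear sequences concern polynomials and certain entire functions. Those of Ho and Hsing \cite{HH} need the function to become smooth after convolution with the noise. Some such assumption is unavoidable. Let $X_j=\sum_{k\ge0}2^{-k}\varepsilon_{j-k}$ with independent random signs $\varepsilon_r$. Then $X_0$ determines all of $\varepsilon_0,\varepsilon_{-1},\dots$ almost surely. Every causal long-memory moving average of these signs is therefore of the form $U(X_j)$ with $U$ square-integrable, although the coefficients of $X$ decay exponentially.

We show that in free probability no regularity is needed. Let $X_j=\sum_rc_{j-r}\xi_r$, where $\sum|c_k|^2<\infty$ and the $\xi_r$ are bounded, centered, free and identically distributed. Both $X_j$ and $\xi_r$ may be tuples. Let $\rho$ be the covariance function of $X$. Let $F$ be any centered self-adjoint element of the $L^2$ space generated by finitely many $X_j$, and let $S_N$ be the sum of $N$ consecutive shifts of $F$. We define a free Appell rank $k_*$ for every such $F$. Theorem \ref{clt} shows that $N^{-1/2}S_N$ has a semicircular limit, possibly degenerate, in each of the cases
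\[
\sum_k|c_k|<\infty,\qquad\quad 2\le k_*<\infty\ \text{ and }\ \sum_t|\rho(t)|^{k_*}<\infty,\qquad\quad k_*=\infty .
\]
For a scalar sequence and $F=U(X_0)$, Theorem \ref{covthm} shows that absolute summability of the covariances of $U(X_j)$ is enough. This is the statement of \cite[Theorem 4.5]{Wang} with a linear sequence in place of a semicircular one and a square-integrable function in place of a continuous one. Theorem \ref{univ} needs no assumption on $\rho$. It identifies the limits of $S_N/b_N$, when $b_N/\sqrt N\to\infty$, with those of a semicircular model. In particular, the Tchebycheff laws of \cite{NT} are the limits for all bounded innovations and all square-integrable functions, under the rank and covariance conditions of that paper.

The reason for these results is Theorem \ref{bound}. For a scalar sequence with infinitely many nonzero coefficients and marginal law $\mu$, it implies that
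\[
(Tf)(x)=\int\frac{f(x)-f(y)}{x-y}\,d\mu(y)
\]
is bounded on $L^2(\mu)$. The operator $T$ lowers the degree of the free Appell polynomials \cite{Ans}, as $d/dx$ does for the classical ones. So every square-integrable function behaves like an entire function of exponential type. Appell polynomials are not orthogonal in general, and we do not expand $F$ in them. We use $T$ to remove one letter at a time from the expansion of $F$ in reduced words. This produces a geometrically convergent series and a remainder with short memory.

Two other works treat free limit theorems for dependent, non-semicircular variables. Austern \cite{Aus} assumes a third moment and conditions on free mixing coefficients, and we assume neither. Deya and Nourdin \cite{DN} prove an invariance principle for multilinear homogeneous sums, of which Lemma \ref{compare} is an operator-norm variant. On the side of regularity, Belinschi \cite{Bel} studied boundedness of the density of a scalar free convolution. Dabrowski \cite{Dab} bounded $T$ from $L^\infty$ to $L^2$ assuming finite free Fisher information, which for us is a consequence. We credit the other tools where they are used.

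In the last section we prove the central limit theorem for all square-integrable functionals of an open dense set of nonlinear Volterra sequences of finite order with summable kernels. We also show that no moment condition can replace boundedness of the innovations in Theorem \ref{clt}. Our results answer Wang's question for linear sequences. We do not treat every sequence satisfying the cumulant conditions of \cite{AF}.

\section{Preliminaries}

This section fixes the notation and records three elementary lemmas. We refer to \cite{NS} for background.

\subsection{Free Products and Words}

Let $(\cA,\phi)$ be a von Neumann algebra with a faithful normal tracial state. The \emph{innovations} $\xi_r=(\xi_r^1,\dots,\xi_r^q)$, $r\in\mathbb Z$, are free, identically distributed tuples of centered self-adjoint elements of $\cA$. In particular they are bounded. After a real linear change, the entries of $\xi_r$ are orthonormal. Put $L=(\sum_l\|\xi_0^l\|^2)^{1/2}\ge1$, so that $\|x\|\le L\|x\|_2$ for every linear combination $x$ of the entries of $\xi_r$. We may assume that the algebras $\cA_r=W^*(\xi_r)$ generate $\cA$. The shift $\alpha$ is the automorphism with $\alpha\xi_r=\xi_{r+1}$.

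Set $H_r=L^2(\cA_r)\ominus\mathbb C1$, $H=\bigoplus_rH_r$ and $\cF=\mathbb C1\oplus\bigoplus_{n\ge1}H^{\otimes n}$. A \emph{word} is a tensor $h_1\otimes\dots\otimes h_n$ with letters $h_k\in H_{r_k}$. We call $r_k$ the \emph{site} of $h_k$. The word is \emph{reduced} if neighboring sites differ. By freeness, $L^2(\cA)$ is the closed span in $\cF$ of $1$ and the reduced words. We use the orthogonal projections
\begin{itemize}
\item $\Pi$ onto $L^2(\cA)$, and $Q_n$ onto the words of length $n$;
\item $P_{k,r}$ onto the words having a $k$-th letter at site $r$, with $P_r=P_{1,r}$ and $P_r^\perp=1-P_r$;
\item $E_r$ onto the words having no letter at site $r$, including $1$.
\end{itemize}
They all commute. The shift extends to $\cF$ letter by letter, and the involution extends by $(h_1\otimes\dots\otimes h_n)^*=h_n^*\otimes\dots\otimes h_1^*$. For $y\in\cF$ we write
\[
S_Ny=\sum_{j=1}^N\alpha^jy .
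\]

If $x\in\cA_r$ is centered and $v\in L^2(\cA)$, then
\begin{equation}\label{create}
xP_r^\perp v=x\otimes P_r^\perp v .
\end{equation}
Hence $x=P_rx+P_r^\perp xP_r$ as an operator on $L^2(\cA)$. Since the $P_r$ are mutually orthogonal, we get a form of Voiculescu's inequality: for centered $x_r\in\cA_r$ and bounded operators $b_r$ on another Hilbert space,
\begin{equation}\label{voi}
\Big\|\sum_rx_r\otimes b_r\Big\|\le2\Big(\sum_r\|x_r\|^2\|b_r\|^2\Big)^{1/2}.
\end{equation}

A self-adjoint element $y$ of a tracial $L^2$ space has a law, with Stieltjes transform $\cS_y(z)=\phi((y-z)^{-1})$, $z\in\mathbb C_+$. Convergence in distribution means weak convergence of laws. It is equivalent to pointwise convergence of the Stieltjes transforms to that of the limit. The resolvent identity gives
\begin{equation}\label{st}
|\cS_y(z)-\cS_{y'}(z)|\le\|y-y'\|_2/(\operatorname{Im}z)^2 .
\end{equation}
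The standard semicircular law is denoted by $\cS(0,1)$.

\subsection{Wick Products}

The $l$-th contraction of two words is
\[
(x_1\otimes\dots\otimes x_n)\frown_l(v_1\otimes\dots\otimes v_k)=\prod_{i=1}^l\phi(x_{n+1-i}v_i)\;x_1\otimes\dots\otimes x_{n-l}\otimes v_{l+1}\otimes\dots\otimes v_k,
\]
and it is zero if $k<l$. For $y\in H^{\otimes n}$, let $y_{[l]}:H^{\otimes l}\to H^{\otimes(n-l)}$ be the map $v\mapsto y\frown_lv$. Its Hilbert--Schmidt norm is $\|y\|_2$, and $v\mapsto y\frown_lv$ has norm $\|y_{[l]}\|$ on all of $\cF$. We write $\ell(y)v=y\otimes v$. The Wick product of $y$ is the operator
\begin{equation}\label{wick}
I(y)v=\sum_{l=0}^ny\frown_lv,\qquad\|I(y)\|\le(n+1)\|y\|_2 .
\end{equation}
We use the following standard facts \cite{BS}. The operators $I(h)$, $h=h^*\in H$, form a semicircular family with covariance $\langle h,h'\rangle$. The vector $1$ defines a trace on the von Neumann algebra they generate, and $I$ extends to a $*$-preserving isometry from $\cF$ onto its $L^2$ space. If $\|h\|_2=1$, then $I(h^{\otimes n})=U_n(I(h))$, where $U_n$ is the Chebyshev polynomial of the second kind on $[-2,2]$.

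Thus a self-adjoint $y\in L^2(\cA)$ has two laws, its own and that of $I(y)$. They differ in general.

\subsection{Anchored Vectors}

The following notion of short memory is modeled on Hannan's condition \cite{Han}.

\begin{mydef}
A vector $y\in\cF$ is anchored if $y=\sum_ly_l$ with $y_l\in P_{k_l,r_l}\cF$ and $\sum_l\|y_l\|_2<\infty$. The infimum of these sums is denoted by $\an y$. A vector is local if it is a finite linear combination of nonempty words with bounded letters.
\end{mydef}

\begin{lemma}\label{anch}
Let $y$ be anchored.
\begin{enumerate}
\item $\|S_Ny\|_2\le\sqrt N\an y$ for all $N$.
\item $\an{u\otimes y\otimes v}\le\|u\|_2\an y\|v\|_2$ for $u\in H^{\otimes n}$ and $v\in H^{\otimes n'}$, $n,n'\ge0$.
\item If $y=y^*$ and $\eta>0$, there is a local $y_0=y_0^*$ with $\|S_N(y-y_0)\|_2\le\eta\sqrt N$ for all $N$.
\end{enumerate}
\end{lemma}
\begin{proof}
The shifts of a vector in $P_{k,r}\cF$ are mutually orthogonal, which gives (1). Tensoring with $u$ and $v$ maps $P_{k,r}\cF$ into $P_{k+n,r}\cF$, which gives (2). For (3), keep finitely many $y_l$, approximate each by a local vector in $P_{k_l,r_l}\cF$, and use (1). Then take the self-adjoint part, noting that $*$ is isometric and commutes with $S_N$.
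\end{proof}

\subsection{Derivations}

Let $\cK=L^2(\cA)\otimes L^2(\cA)$. On $\cK$, and coordinatewise on its finite powers, define
\[
\|\zeta\|_\star=\sup_{k\ge0}\|(Q_k\otimes1)\zeta\|_2\le\|\zeta\|_2 .
\]
On the algebraic free product of the $\cA_r$, let $\delta_s$ be the derivation with $\delta_sx=x\otimes1-1\otimes x$ for $x\in\cA_s$ and $\delta_s\cA_r=0$ for $r\ne s$. This is Voiculescu's liberation derivation \cite{V6}. It is unbounded on $L^2$ in general, but it is bounded for the weaker norm above.

\begin{lemma}\label{der}
For $f$ in the algebraic free product and $r\ne s$,
\[
(\phi\otimes1)\delta_sf=-P_sf,\qquad\|\delta_sf\|_\star\le\|f\|_2,\qquad\|(E_r\otimes1)\delta_sf\|_\star\le\|P_r^\perp f\|_2 .
\]
\end{lemma}
\begin{proof}
For a reduced word with sites $r_1,\dots,r_n$,
\[
\delta_s(x_1\cdots x_n)=\sum_{k:\,r_k=s}\big(x_1\cdots x_k\otimes x_{k+1}\cdots x_n-x_1\cdots x_{k-1}\otimes x_k\cdots x_n\big).
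\]
So $(Q_k\otimes1)\delta_sf$ is obtained by cutting $(P_{k,s}-P_{k+1,s})f$ after the $k$-th letter, where $P_{0,s}=0$. Cutting at a fixed position is isometric, and $P_{k,s}P_{k+1,s}=0$ on reduced words. This proves the first two claims. If $r_1=r$, every left factor in the display begins with $x_1$ and is killed by $E_r$. Hence $(E_r\otimes1)\delta_sf=(E_r\otimes1)\delta_sP_r^\perp f$, and the third claim follows.
\end{proof}

An operator $A$ between powers of $\cK$ has \emph{width} $\omega$ if $(Q_k\otimes1)A(Q_l\otimes1)=0$ for $|k-l|>\omega$. In that case
\begin{equation}\label{width}
\|A\zeta\|_\star\le(2\omega+1)\|A\|\,\|\zeta\|_\star .
\end{equation}
The next lemma is the usual argument for inverses of band matrices; see \cite{DMS}.

\begin{lemma}\label{band}
Let the operators $D_s:\cK^p\to\cK$ have a common width $\omega$. Suppose that $\sum_s\|D_s\|<\infty$ and that $\Delta=\sum_sD_s^*D_s$ is invertible. Then there is $C$ with $\|\zeta\|_\star\le C\sup_s\|D_s\zeta\|_\star$ for all $\zeta\in\cK^p$.
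\end{lemma}
\begin{proof}
We have $\Delta^{-1}=\|\Delta\|^{-1}\sum_{k\ge0}(1-\Delta/\|\Delta\|)^k$. The $k$-th term has width $2\omega k$ and exponentially small norm. By (\ref{width}), $\Delta^{-1}$ is bounded for $\|\cdot\|_\star$. Now apply (\ref{width}) to each $D_s^*$ in $\zeta=\Delta^{-1}\sum_sD_s^*(D_s\zeta)$.
\end{proof}

\section{Boundedness of the Free Derivative}

In this section we prove the basic estimate and derive from it an expansion of an arbitrary functional.

\subsection{Notations}

Let $c_k$, $k\in\mathbb Z$, be real $d\times q$ matrices with $\sum_k|c_k|^2<\infty$, where $|\cdot|$ is the Hilbert--Schmidt norm. A \emph{free linear sequence} is
\begin{equation}\label{lin}
X_j=(X_j^1,\dots,X_j^d)=\sum_{r\in\mathbb Z}c_{j-r}\xi_r .
\end{equation}
The series converges in norm by (\ref{voi}). We put
\[
X=X_0,\qquad Y_r=c_{-r}\xi_r,\qquad\gamma_r=|c_{-r}|,\qquad\rho(t)=\big(\phi(X_0^iX_t^j)\big)_{i,j},\qquad\cN=W^*(X^1,\dots,X^d).
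\]
A window $(X_j,\dots,X_{j+n})$ is again of the form (\ref{lin}). So results about $L^2(\cN)$ cover functionals of finitely many terms. A scalar stationary semicircular sequence with a spectral density $g$ is also of this form in distribution, with $\hat c=\sqrt g$.

The vectors $v\in\mathbb R^d$ such that $v^{\mathsf T}c_k=0$ for all but finitely many $k$ form a subspace. Let $d-p$ be its dimension. We choose coordinates in which it is spanned by the last $d-p$ basis vectors. This changes neither $\cN$ nor any summability condition below. Fix a finite set $B_0$ such that $Y_r^i=0$ for $i>p$ and $r\notin B_0$, with $B_0=\emptyset$ if $p=d$. For $d=1$, we have $p=1$ exactly when infinitely many $c_k$ are nonzero.

The free difference quotient of a monomial $f$ in non-commuting variables $x_1,\dots,x_d$ is $\partial_if=\sum_{f=ux_iv}u\otimes v$. For a polynomial $f$ we also write $f$ and $\partial_if$ for their values at $X$, and we set
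\[
T_if=(\phi\otimes1)\partial_if .
\]
Constants $C$ may depend on the innovations and the coefficients.

\subsection{The Statement of the Estimate}

\begin{theorem}\label{bound}
For every free linear sequence with bounded innovations there is $K\ge1$ such that, for all polynomials $f$, all $i\le p$ and all $r\in\mathbb Z$,
\begin{equation}\label{key}
\|\partial_if\|_\star\le K\|f\|_2,\qquad\|(E_r\otimes1)\partial_if\|_\star\le K\|P_r^\perp f\|_2 .
\end{equation}
In particular, $T_1,\dots,T_p$ define operators on $L^2(\cN)$ of norm at most $K$.
\end{theorem}

When $p=d$, the vectors $T_i^*1$ are conjugate variables in the sense of \cite{V5}. So $X$ then has finite free Fisher information, even if the innovations take only two values and the coefficients are lacunary.

\subsection{A Detailed Proof of Theorem \ref{bound}}

\begin{proof}
We may assume $p\ge1$. The plan is to recover the $\partial_if$ from finitely many $\delta_sf$.

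\step1 For a self-adjoint $y\in\cA_s$, define a self-adjoint operator of width one on $\cK$ by
\[
D(y)(u\otimes v)=uy\otimes v-u\otimes yv .
\]
It commutes with $E_r\otimes1$ for $r\ne s$, because on $L^2(\cA)$ the projection $E_r$ is the conditional expectation onto an algebra containing $\cA_s$. Define $D_s:\cK^p\to\cK$ by $D_s\zeta=\sum_{i\le p}D(Y_s^i)\zeta_i$, and put $\partial f=(\partial_if)_{i\le p}$.

Let $s\notin B_0$. If $X$ is replaced by a finite partial sum of $\sum_rY_r$ containing $Y_s$, the Leibniz rule gives $\delta_sf=D_s\partial f$. We apply Lemma \ref{der} and let the partial sums converge in norm. For $r\ne s$ this gives
\begin{equation}\label{chain}
(\phi\otimes1)D_s\partial f=-P_sf,\qquad\|D_s\partial f\|_\star\le\|f\|_2,\qquad\|D_s(E_r\otimes1)\partial f\|_\star\le\|P_r^\perp f\|_2 .
\end{equation}

\step2 The coefficients can have very different sizes and directions, so we rescale them. The device is the one behind Forster's radial isotropic position \cite{For}.

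Let $B\supset B_0$ be finite, and fix an integer $n\ge144L^4p^4$. No nonzero vector of $\mathbb R^p\times\{0\}$ annihilates all but finitely many $c_k$. We can therefore choose, one after another, disjoint finite sets $J_1,\dots,J_n\subset\mathbb Z\setminus B$ such that the real symmetric matrices
\[
\Sigma_g=\sum_{s\in J_g}\big(\phi(Y_s^iY_s^j)\big)_{i,j\le p},\qquad1\le g\le n,
\]
are positive definite. Let $J$ be their union. The function $\Phi(x)=\log\det\sum_ge^{x_g}\Sigma_g$ satisfies $\Phi(x)\ge p\max_gx_g-C$, so it attains its minimum on the hyperplane $\sum_gx_g=0$. At a minimizer put $\Sigma=\sum_ge^{x_g}\Sigma_g$. The partial derivatives $\operatorname{Tr}(e^{x_g}\Sigma^{-1}\Sigma_g)$ are equal there, and their sum is $p$. So each equals $p/n$.

For $s\in J_g$ set $\tilde Y_s=e^{x_g/2}\Sigma^{-1/2}(Y_s^i)_{i\le p}$ and $\theta_s=\sum_i\|\tilde Y_s^i\|_2^2$. Then
\begin{equation}\label{iso}
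\sum_{s\in J}\phi(\tilde Y_s^i\tilde Y_s^j)=\delta_{ij},\qquad\sum_{s\in J}\theta_s=p,\qquad\theta_s\le\frac pn,\qquad\|\tilde Y_s^i\|^2\le L^2\theta_s .
\end{equation}

\step3 We show that $\sum_{s\in J}D_s^*D_s$ is invertible. We have
\[
D(y)D(y')(u\otimes v)=uy'y\otimes v+u\otimes yy'v-uy'\otimes yv-uy\otimes y'v .
\]
Take $y=\tilde Y_s^i$ and $y'=\tilde Y_s^j$, and sum over $s\in J$. In the first two terms, separate $y'y$ and $yy'$ into their means and their centered parts. By (\ref{iso}) the means contribute $2\delta_{ij}$, and the centered parts have norm at most $2L^2\theta_s$. Applying (\ref{voi}) to each of the four remaining sums gives
\[
\Big\|\sum_{s\in J}D(\tilde Y_s^i)D(\tilde Y_s^j)-2\delta_{ij}\Big\|\le12L^2\Big(\sum_{s\in J}\theta_s^2\Big)^{1/2}\le\frac{12L^2p}{\sqrt n}\le\frac1p .
\]
Hence, for $\zeta\in\cK^p$,
\[
\|\zeta\|_2^2\le\sum_{s\in J}\Big\|\sum_iD(\tilde Y_s^i)\zeta_i\Big\|_2^2=\sum_ge^{x_g}\sum_{s\in J_g}\|D_s\Sigma^{-1/2}\zeta\|_2^2 ,
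\]
which proves the claim.

\step4 By Lemma \ref{band}, $\|\zeta\|_\star\le C\max_{s\in J}\|D_s\zeta\|_\star$. Together with (\ref{chain}), this gives the first inequality in (\ref{key}), and the second for $r\notin J$. For $r\in J$, repeat the argument with $B\cup J$ in place of $B$. Finally, $\|T_if\|_2=\|(Q_0\otimes1)\partial_if\|_2\le K\|f\|_2$. So $T_if$ depends only on the value of $f$ at $X$, and $T_i$ extends by density.
\end{proof}

\subsection{The Appell Expansion}

We first describe the part of a functional whose first letter lies at a given site. Let $\cV_s$ be the closure of $P_s^\perp L^2(\cN)$.

\begin{lemma}\label{first}
Let $f\in L^2(\cN)$, $s\notin B_0$ and $r\ne s$. Then
\begin{equation}\label{fl}
P_sf=\sum_{i\le p}Y_s^i\otimes P_s^\perp T_if+V_sf,\qquad V_sf\in H_s\otimes\cV_s,
\end{equation}
and, with constants independent of $f$, $r$ and $s$,
\begin{equation}\label{flb}
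\|T_if\|_2\le K\|P_r^\perp f\|_2,\qquad\|P_sf\|_2\le C\gamma_s\|f\|_2,\qquad\|V_sf\|_2\le C\gamma_s^2\|P_r^\perp f\|_2 .
\end{equation}
\end{lemma}
\begin{proof}
By density we may take $f$ to be a polynomial. The first bound follows from (\ref{key}). The identity in (\ref{chain}) reads
\begin{equation}\label{pf}
P_sf=\sum_{i\le p}Y_s^iT_if-g,\qquad g=\sum_{i\le p}\big(\phi(\,\cdot\,Y_s^i)\otimes1\big)\partial_if .
\end{equation}
Note that $g$ is again a polynomial in $X$. The linear functional $\phi(\,\cdot\,Y_s^i)$ has norm at most $\gamma_s$ on $L^2(\cA)$ and factors through $Q_1E_r$. So (\ref{key}) gives $\|g\|_2\le pK\gamma_s\|P_r^\perp f\|_2$. Since $\|Y_s^i\|\le L\gamma_s$, the second bound follows.

Now apply $P_s$ to (\ref{pf}) and use (\ref{create}). We get the identity in (\ref{fl}) with
\[
V_sf=\sum_{i\le p}P_sY_s^iP_sT_if-P_sg .
\]
The second bound, applied to $T_if$ and to $g$, gives the third.

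Finally, $\cV_s\oplus(H_s\otimes\cV_s)$ is invariant under left multiplication by $\cA_s$. It contains $f=P_s^\perp f+\sum_iY_s^iT_if-g$, by induction on the degree. Hence $P_sf$ and $V_sf$ lie in $H_s\otimes\cV_s$.
\end{proof}

\begin{mydef}
For a multi-index $w=(i_1,\dots,i_n)\in\{1,\dots,p\}^n$ put $|w|=n$ and $T_w=T_{i_n}\cdots T_{i_1}$. The free Appell coefficients of $F\in L^2(\cN)$ are $a_w=\phi(T_wF)$. The free Appell rank of $F$ is
\[
k_*=\min\{|w|:\ |w|\ge1,\ a_w\ne0\},\qquad\min\emptyset=\infty .
\]
\end{mydef}

Another admissible choice of coordinates transforms $T_1,\dots,T_p$ by an invertible matrix, so $k_*$ does not depend on that choice. For a monomial $f$, the coefficient $a_w$ is the sum of $\phi(u_0)\cdots\phi(u_n)$ over the factorizations $f=u_0x_{i_1}u_1\cdots x_{i_n}u_n$. It follows by density that, for self-adjoint $F$, reversing $w$ conjugates $a_w$.

When $d=p=1$ we write $a_n=\phi(T^nF)$. The free Appell polynomials $A_n$ of \cite{Ans} satisfy $TA_n=A_{n-1}$ and $\phi(A_n)=0$ for $n\ge1$, so $A_n$ has rank $n$. If $X$ is standard semicircular, $k_*$ is the Chebyshev rank used in \cite{NT,Wang}. For a general law there is also an explicit formula. With $G=-\cS_X$ we have $T(z-X)^{-1}=G(z)(z-X)^{-1}$, first for large $z$ and then off the real line by analytic continuation. Thus $|G|\le K$, and Cauchy's formula gives
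\[
a_n=-\frac1\pi\int U(x)\,\operatorname{Im}\big(G(x+i0)^{n+1}\big)\,dx\qquad\text{for }F=U(X).
\]
This holds for polynomials, and extends to $L^2$ because $|\operatorname{Im}G^{n+1}|\le(n+1)K^n|\operatorname{Im}G|$.

From now on put $\epsilon=1/(2K\max\{p,1\})$, and fix a finite set $B\supset B_0$ so large that
\[
\hat X^i=\sum_{r\notin B}Y_r^i\quad\text{satisfies}\quad\|\hat X^i\|_2\le\epsilon\qquad(i\le p).
\]
We write $\hat X^w=\hat X^{i_1}\otimes\dots\otimes\hat X^{i_n}\in\cF$, and we define $X^w$ in the same way. By Theorem \ref{bound},
\begin{equation}\label{geo}
\sum_{|w|=n}|a_w|\epsilon^n\le\sum_{|w|=n}\|T_wF\|_2\,\epsilon^n\le2^{-n}\|F\|_2 .
\end{equation}

\begin{theorem}\label{expand}
Every centered $F\in L^2(\cN)$ can be written in $\cF$ as
\[
F=W+R,\qquad W=\sum_{|w|\ge1}a_w\hat X^w,\qquad\an R\le C\|F\|_2 .
\]
If $F$ is self-adjoint, so are $W$ and $R$.
\end{theorem}
\begin{proof}
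For $f\in L^2(\cN)$ we have $f=\phi(f)+\sum_sP_sf$. By Lemma \ref{first},
\[
f=\phi(f)+\sum_{i\le p}\hat X^i\otimes T_if+R_1f,\qquad R_1f=\sum_{s\in B}P_sf+\sum_{s\notin B}\Big(V_sf-\sum_{i\le p}Y_s^i\otimes P_sT_if\Big).
\]
The term with index $s$ lies in $P_s\cF$. By (\ref{flb}), $\an{R_1f}\le(|B|+C\sum_s\gamma_s^2)\|f\|_2$. Since $T_if$ is again in $L^2(\cN)$, we can iterate:
\[
F=\sum_{|w|<n}\hat X^w\otimes(a_w1+R_1T_wF)+\sum_{|w|=n}\hat X^w\otimes T_wF .
\]
By (\ref{geo}), the last sum has norm at most $2^{-n}\|F\|_2$. By (\ref{geo}) and Lemma \ref{anch}(2), the vector $R=\sum_{|w|\ge0}\hat X^w\otimes R_1T_wF$ is anchored, with the stated bound. The last claim follows from the symmetry of the $a_w$.
\end{proof}

\section{Central and Non-Central Limit Theorems}

Throughout this section $X_j$ is a free linear sequence (\ref{lin}) with bounded innovations, and $F\in L^2(\cN)$ is centered and self-adjoint. We abbreviate $S_N=S_NF$ and $\sigma_N=\|S_N\|_2$. A semicircular law of variance zero means $\delta_0$.

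\begin{theorem}\label{clt}
Let $m=\min\{|w|:|w|\ge2,\ a_w\ne0\}$, so that $m=k_*$ unless $k_*=1$. Assume that
\begin{equation}\label{bm}
m=\infty\qquad\text{or}\qquad\sum_{t\in\mathbb Z}|\rho(t)|^m<\infty .
\end{equation}
\begin{enumerate}
\item Let $b_N=\max\{\sigma_N,\sqrt N\}$. Along any subsequence on which $\sigma_N/b_N\to\theta$, we have $S_N/b_N\overset d\to\theta\,\cS(0,1)$.
\item If also $k_*\ge2$ or $\sum_k|c_k|<\infty$, then $\sigma^2=\lim\sigma_N^2/N$ exists and is finite, and
\[
N^{-1/2}S_N\overset d\to\sigma\,\cS(0,1).
\]
\end{enumerate}
When $\sum_k|c_k|<\infty$, condition (\ref{bm}) is automatic, so (2) holds for every $F$.
\end{theorem}

The proof needs two lemmas, which compare the law of $S_N$ with that of $I(S_N)$. For $y\in H^{\otimes n}$ put $\iota(y)=\max_{k\le n}\sup_r\|P_{k,r}y\|_2$.

\begin{lemma}\label{compare}
Let $\cE$ be a finite-dimensional space of centered elements of $\cA_0$. Let $y$ lie in the closed span of the reduced words of length $n\ge1$ with letters in the spaces $\alpha^r\cE$. Then $y\in\cA$, and
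\[
\|yv-I(y)v\|_2\le C_\cE\,n\,\iota(y)\|v\|_2\qquad(v\in L^2(\cA)).
\]
\end{lemma}
\begin{proof}
First let $y$ be a finite sum of words. The product of two reduced words is their concatenation if the touching letters $x,x'$ have different sites. Otherwise we write $xx'=\phi(xx')+(xx')^\circ$, and repeat the procedure with the scalar term. Compared with (\ref{wick}), the only difference is that, after $l$ contractions, two touching letters at the same site are merged into $(xx')^\circ$. Thus
\[
yv-I(y)v=\sum_{l=0}^{n-1}(M_{n-l}u_l-u_l),\qquad u_l=\sum_r(P_{n-l,r}y)\frown_l(P_{l+1,r}v),
\]
where $M_k$ merges the letters in positions $k$ and $k+1$. If $(e_i)$ is an orthonormal basis of $\cE$, the map $x\otimes x'\mapsto(xx')^\circ$ on $\cE\otimes H_0$ has norm at most $(\sum_i\|e_i\|^2)^{1/2}$. The same bound holds for $M_k$, which is a direct sum over the sites. The summands of $u_l$ are orthogonal, so
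\[
\|u_l\|_2^2\le\sum_r\|P_{n-l,r}y\|_2^2\,\|P_{l+1,r}v\|_2^2\le\iota(y)^2\|v\|_2^2 .
\]
This proves the inequality for finite sums. With (\ref{wick}) it gives $\|y\|\le(n+1+C_\cE n)\|y\|_2$, so both claims pass to the closure.
\end{proof}

\begin{lemma}\label{transfer}
If $b_N\ge\sqrt N$, then $\cS_{S_N/b_N}(z)-\cS_{I(S_N)/b_N}(z)\to0$ for every $z\in\mathbb C_+$.
\end{lemma}
\begin{proof}
Write $F=W+R$ as in Theorem \ref{expand}. Given $\eta>0$, choose $y_0$ for $R$ by Lemma \ref{anch}(3), and put $y=\Pi(W+y_0)$. Since $F=\Pi F$, we have $\|S_N(F-y)\|_2\le\eta\sqrt N$. By (\ref{st}), used in both algebras, it suffices to treat $y$.

The components $Q_ny$ satisfy the assumption of Lemma \ref{compare} with a common $\cE$, and $\sum_nn\|Q_ny\|_2<\infty$ by (\ref{geo}). Moreover,
\[
\iota(S_NQ_ny)\le\max_{k\le n}\sup_r\sum_{j=1}^N\|P_{k,r-j}Q_ny\|_2 .
\]
The sequence $(\|P_{k,r}Q_ny\|_2)_r$ has $\ell^2$ norm $\|Q_ny\|_2$. So the right side is at most $\sqrt N\|Q_ny\|_2$. It is also $o(\sqrt N)$, as one sees by removing finitely many terms before using the Cauchy--Schwarz inequality. Put $u=S_Ny/b_N$. By Lemma \ref{compare} and dominated convergence in $n$, the norm of $u-I(u)$, as a map from $L^2(\cA)$ to $\cF$, tends to zero. The claim now follows from
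\[
(I(u)-z)^{-1}1-(u-z)^{-1}1=(I(u)-z)^{-1}\big(u-I(u)\big)(u-z)^{-1}1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
We approximate $F$ by a finite sum, and then estimate its contractions as in \cite{KNPS}.

\step1 Let $\hat\rho(t)=\max_{i,j\le p}|\langle\hat X^i,\alpha^t\hat X^j\rangle|$. Then
\[
\hat\rho(t)\le\epsilon^2,\qquad\hat\rho(t)\le|\rho(t)|+\sum_{r\in B}\gamma_r(\gamma_{r-t}+\gamma_{r+t}).
\]
The last sum is square summable in $t$. So if $\rho\in\ell^n$ for an integer $n\ge2$, then $\hat\rho\in\ell^n$, and
\begin{equation}\label{tail}
\|S_N\hat X^w\|_2^2\le N\sum_t\hat\rho(t)^{|w|}\le CN\epsilon^{2|w|}\qquad(|w|\ge n).
\end{equation}
Fix $\eta>0$. By (\ref{geo}), (\ref{tail}) with $n=m$, and Lemma \ref{anch}(3), there is a self-adjoint vector
\begin{equation}\label{approx}
y=\sum_{1\le|w|\le n_0}a_w\hat X^w+y_0,\quad y_0\text{ local},\qquad\text{with}\quad\|S_N(F-y)\|_2\le\eta\sqrt N\ \text{ for all }N .
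\end{equation}
If $m=\infty$, then $W$ has only terms of length one, and (\ref{tail}) is not needed.

\step2 We claim that $\|(S_NQ_ny)_{[l]}\|=o(\sqrt N)$ for $0<l<n$. Let $v\in H^{\otimes(n-l)}$ and $v'\in H^{\otimes l}$. The operator $(S_N(v\otimes v'))_{[l]}$ factors through $\mathbb C^N$. Bounding the two Gram matrices by their row sums gives
\[
\|(S_N(v\otimes v'))_{[l]}\|^2\le\sum_{|t|<N}|\langle v,\alpha^tv\rangle|\ \sum_{|t|<N}|\langle v',\alpha^tv'\rangle| .
\]
For a word of $y_0$ the right side is bounded. For $\hat X^w$ with $a_w\ne0$ and $|w|=n\ge2$, we have $n\ge m$, so $\hat\rho\in\ell^n$. H\"older's inequality, after removing finitely many terms, gives $\sum_{|t|<N}\hat\rho(t)^l=o(N^{1-l/n})$. The same holds with $n-l$ in place of $l$. The right side is therefore $o(N)$, which proves the claim.

\step3 Put $u=S_Ny/b_N$, so that $\big|\,\|u\|_2-\sigma_N/b_N\big|\le\eta$. By Step 2, only the terms $l=0$ and $l=n$ of (\ref{wick}) survive. Since $u=u^*$, this means that
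\[
I(u)=\ell(u)+\ell(u)^*+o(1)
\]
in operator norm. For $1\le k<n$ we also have $\|\ell(Q_ku)^*\ell(Q_nu)\|\le\|Q_ku\|_2\|(Q_nu)_{[n-k]}\|\to0$. Hence $\ell(u)^*\ell(u)=\|u\|_2^2+o(1)$ in norm, while $\ell(u)^*1=0$.

Expand a power of $\ell(u)+\ell(u)^*$ and cancel the adjacent pairs $\ell(u)^*\ell(u)$. Up to $o(1)$, the odd moments of $I(u)$ vanish, and the moment of order $2j$ is $\|u\|_2^{2j}$ times the $j$-th Catalan number. The operators are uniformly bounded, so $\cS_{I(u)}(z)$ differs by $o(1)$ from the Stieltjes transform of $\|u\|_2\,\cS(0,1)$. Now use (\ref{st}), (\ref{approx}) and Lemma \ref{transfer}, and let $\eta\to0$. This proves (1).

\step4 Suppose that $k_*\ge2$. Then $\langle y,\alpha^ty\rangle$ is absolutely summable in $t$. Indeed, only tensors of equal length $n$ contribute. Two tensors $\hat X^w$ with nonzero coefficients give at most $\hat\rho(t)^n$, with $n\ge m$. Such a tensor and a word of $y_0$ give a product of $n\ge2$ square-summable sequences. Two words of $y_0$ give a finitely supported sequence. So $\|S_Ny\|_2^2/N$ converges. Since $\eta$ in (\ref{approx}) is arbitrary, $\sigma_N/\sqrt N$ has a finite limit.

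If $\sum_k|c_k|<\infty$, then $\rho\in\ell^1$, and $F=\sum_sP_sF$ is anchored by (\ref{flb}). The same reasoning applies with a local $y$. In both cases (2) follows from (1).
\end{proof}

For the $n$-th Appell polynomial of a classical linear sequence, the criterion of Avram and Fox recalled in \cite[Section 5]{Wang} requires the Fourier transform $\hat c$ of the coefficients to be in $L^{2n/(n-1)}$. In the free case this condition works for all functionals of rank at least $n$.

\begin{corollary}
Let $n\ge2$ and $\hat c\in L^{2n/(n-1)}[0,1]$. Then the conclusion of Theorem \ref{clt}(2) holds whenever $k_*\ge n$.
\end{corollary}
\begin{proof}
The entries of the spectral density $\hat c\,\hat c^{\,*}$ are in $L^{n/(n-1)}$. So $\rho\in\ell^n$ by the Hausdorff--Young inequality.
\end{proof}

We now give a criterion that mentions neither the rank nor the coefficients.

\begin{theorem}\label{covthm}
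Let $X_j$ be a scalar free linear sequence with bounded innovations and marginal law $\mu$. Let $U\in L^2(\mu)$ be real and centered, and put $\rho_U(t)=\phi(U(X_0)U(X_t))$. If $\sum_t|\rho_U(t)|<\infty$, then
\[
N^{-1/2}\sum_{j=1}^NU(X_j)\overset d\to\sigma\,\cS(0,1),\qquad\sigma^2=\sum_{t\in\mathbb Z}\rho_U(t).
\]
If $2\le k_*<\infty$, the condition $\sum_t|\rho_U(t)|<\infty$ is equivalent to $\sum_t|\rho(t)|^{k_*}<\infty$.
\end{theorem}

For a standard semicircular sequence one has $\rho_U=\sum_na_n^2\rho^n$. The following lemma replaces this identity.

\begin{lemma}\label{cov}
Let $d=p=1$, $F=U(X)$ and $k=k_*<\infty$. There are nonnegative sequences $e\in\ell^2$ and $h\in\ell^1$ such that, as $|t|\to\infty$,
\[
\rho_U(t)=(a_k^2+o(1))\,\rho(t)^k+O\big(e_t|\rho(t)|^{k-1}+e_t^2+h_t\big).
\]
\end{lemma}
\begin{proof}
Fix $t$, and mark with a prime the objects attached to $X_t$. Thus $Y_s'=c_{t-s}\xi_s$, $\gamma_s'=\gamma_{s-t}$, $T'=\alpha^tT\alpha^{-t}$ and $\sum_s\langle Y_s,Y_s'\rangle=\rho(t)$. Put
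\[
e_t=\sum_s\gamma_s\gamma_s'(\gamma_s+\gamma_s'),\qquad h_t=\sum_s(\gamma_s\gamma_s')^2 .
\]
Young's convolution inequality gives $e\in\ell^2$ and $h\in\ell^1$. Also $h_t\le Ce_t$. We now omit $t$ from the notation. The constants below may depend on $k$, but not on $t$.

\step1 Let $f\in L^2(\cN)$, $g\in L^2(\alpha^t\cN)$ and $r\ne s$. Apply Lemma \ref{first} to both $f$ and $g$. By (\ref{flb}), replacing $\langle P_s^\perp Tf,P_s^\perp T'g\rangle$ by $\langle Tf,T'g\rangle$ costs at most $C\gamma_s\gamma_s'\|Tf\|_2\|g\|_2$. We obtain
\begin{equation}\label{rec}
\begin{split}
\langle P_sf,P_sg\rangle={}&\langle Y_s,Y_s'\rangle\langle Tf,T'g\rangle+\langle v_s,T'g\rangle+\langle Tf,v_s'\rangle\\
&+O\big((\gamma_s\gamma_s')^2\|P_r^\perp f\|_2\|g\|_2\big).
\end{split}
\end{equation}
Here $v_s=\ell(Y_s')^*V_sf\in\cV_s$ and $v_s'=\ell(Y_s)^*V_s'g\in\cV_s'$, and
\[
\|v_s\|_2\le C\gamma_s^2\gamma_s'\|P_r^\perp f\|_2,\qquad\|v_s'\|_2\le C\gamma_s(\gamma_s')^2\|g\|_2 .
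\]

\step2 Say that $g$ \emph{vanishes to order} $n$ if $\phi((T')^jg)=0$ for $0\le j<n$, and likewise for $f$. Let $g$ vanish to order $n$, where $1\le n\le k$. Summing (\ref{rec}) over all $s$ gives $\langle f,g\rangle=\rho\langle Tf,T'g\rangle+O(e\|f\|_2\|g\|_2)$. By iteration,
\begin{equation}\label{rough}
|\langle f,g\rangle|\le C(|\rho|^n+e)\|f\|_2\|g\|_2 .
\end{equation}
This is trivially true for $n=0$ as well. Summing only over $s\ne r$, and using $\|Tf\|_2\le K\|P_r^\perp f\|_2$, gives
\[
\langle P_r^\perp f,g\rangle=\big(\rho-\langle Y_r,Y_r'\rangle\big)\langle Tf,T'g\rangle+O\big(e\|P_r^\perp f\|_2\|g\|_2\big).
\]
Apply (\ref{rough}) to $Tf$ and $T'g$, and pass to the closure. The result is
\begin{equation}\label{fine}
|\langle v,g\rangle|\le C(|\rho|^n+e+\gamma_r\gamma_r')\|v\|_2\|g\|_2\qquad(v\in\cV_r).
\end{equation}
Again the case $n=0$ is trivial. The same bound holds with primed and unprimed objects exchanged.

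\step3 Let both $f$ and $g$ vanish to order $n$, where $1\le n\le k$. Sum (\ref{rec}) over all $s$ once more, now estimating the two middle terms by (\ref{fine}) with $n-1$ in place of $n$. This gives
\[
\langle f,g\rangle=\rho\langle Tf,T'g\rangle+O\big((e|\rho|^{n-1}+e^2+h)\|f\|_2\|g\|_2\big).
\]
Start from $f=F$ and $g=\alpha^tF$, and use this for $n=k,k-1,\dots,1$. We get
\[
\rho_U(t)=\rho^k\langle T^kF,\alpha^tT^kF\rangle+O(e|\rho|^{k-1}+e^2+h).
\]
Since $\alpha^t$ tends weakly to $Q_0$, the inner product tends to $a_k^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{covthm}]
Let $2\le k=k_*<\infty$. For every $\eta>0$ we have $e|\rho|^{k-1}\le\eta|\rho|^k+C_\eta e^k$, and $e^k$ is summable. So Lemma \ref{cov} gives the stated equivalence.

Now assume $\rho_U\in\ell^1$. If $k_*=\infty$, condition (\ref{bm}) is trivial. If $2\le k_*<\infty$, we have just proved it. If $k_*=1$, Lemma \ref{cov} gives $\rho\in\ell^2$, which implies it. Finally, $\sigma_N^2/N\to\sum_t\rho_U(t)$ by dominated convergence. The result follows from Theorem \ref{clt}(1).
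\end{proof}

We turn to long memory. Put $Z_j^i=I(\alpha^jX^i)$ and $\hat Z_j^i=I(\alpha^j\hat X^i)$. These are stationary semicircular sequences, and $Z$ has the same covariance as $X$. We denote their Wick products by $U_w(Z_j)=I(\alpha^jX^w)$ and $U_w(\hat Z_j)=I(\alpha^j\hat X^w)$.

\begin{theorem}\label{univ}
Let $b_N/\sqrt N\to\infty$, and put
\[
\tilde S_N=\sum_{j=1}^N\sum_{|w|\ge1}a_wU_w(\hat Z_j),
\]
where the series converges in norm. With no assumption on $\rho$, the sequence $S_N/b_N$ converges in distribution if and only if $\tilde S_N/b_N$ does, and the limits agree. If $\sum_t|\rho(t)|^n<\infty$ for some integer $n\ge2$, the same is true for
\[
\tilde S_N=\sum_{j=1}^N\sum_{1\le|w|<n}a_wU_w(Z_j).
\]
\end{theorem}
\begin{proof}
Norm convergence follows from (\ref{wick}) and (\ref{geo}). By Lemma \ref{transfer} and (\ref{st}), it suffices to show that $\|I(S_N)-\tilde S_N\|_2=O(\sqrt N)$. In the first case this norm equals $\|S_NR\|_2$, and Lemma \ref{anch}(1) applies. In the second case, the terms with $|w|\ge n$ contribute $O(\sqrt N)$ by (\ref{geo}) and (\ref{tail}). Each $X^i-\hat X^i$ is local, so $X^w-\hat X^w$ is anchored, by telescoping and Lemma \ref{anch}(2). Replacing $\hat Z$ by $Z$ in the finitely many remaining terms therefore costs $O(\sqrt N)$.
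\end{proof}

\begin{corollary}
Let $d=1$, $\rho(0)=1$ and $k=k_*<\infty$. Suppose that $\rho(t)=t^{-\beta}\Lambda(t)$ for $t\ge1$, where $0<\beta<1/k$ and $\Lambda$ is positive, slowly varying, and bounded away from $0$ and $\infty$ on compact sets. Then
\[
\frac{S_N}{N^{1-k\beta/2}\Lambda(N)^{k/2}}\overset d\to\frac{a_k}{\sqrt{(1-k\beta/2)(1-k\beta)}}\;R_{1-k\beta/2,\,k}(1),
\]
where $R_{1-k\beta/2,k}$ is the $k$-th Tchebycheff process of \cite[Definition 3.5]{NT}.
\end{corollary}
\begin{proof}
Take an integer $n>1/\beta$ in Theorem \ref{univ}. Then $\tilde S_N=\sum_{j\le N}\sum_{k\le l<n}a_lU_l(Z_j)$. For a real polynomial of Chebyshev rank $k$ in a standard semicircular sequence with this covariance, \cite[Theorem 1.2(2)]{NT} gives exactly the stated limit, in the sense of moments. The limit is a bounded operator, so the laws converge weakly.
\end{proof}

\section{Nonlinear Sequences and Unbounded Innovations}

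In this section we examine the two standing assumptions, linearity and boundedness.

For short memory, linearity was needed only to obtain an invertible operator in Step 3 of the proof of Theorem \ref{bound}. Fix an integer $\omega\ge1$. A \emph{Volterra kernel of order} $\omega$ is a family $(c_u^i)$, where $1\le i\le d$ and $u$ runs over the monomials of degree at most $\omega$ in the $\xi_r^l$, such that $c^i_{u^*}=\overline{c^i_u}$ and $\|c\|_1=\sum|c_u^i|<\infty$. These kernels form a real Banach space. Each defines a tuple $X^i=\sum_uc_u^iu$ and a stationary sequence $\alpha^jX$.

Let $x\otimes y$ act on $\cK$ by $v\otimes v'\mapsto vx\otimes yv'$. Define $D_s:\cK^d\to\cK$ by letting $\sum_uc_u^i\delta_su$ act on the $i$-th coordinate and adding the results. Then $D_s$ has width $\omega$, and
\begin{equation}\label{volt}
\sum_s\|D_s\|\le2\omega L^\omega\|c\|_1 .
\end{equation}
We call the kernel \emph{elliptic} if $\sum_sD_s^*D_s$ is invertible. The numbers $\|D_s\|$ play the role of Wu's physical dependence coefficients \cite{Wu}.

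\begin{theorem}
For bounded innovations, the elliptic kernels are open and dense among the Volterra kernels of order $\omega$. If the kernel is elliptic, then for every centered self-adjoint $F\in L^2(W^*(X))$ the limit $\sigma^2=\lim\|S_NF\|_2^2/N$ exists and is finite, and $N^{-1/2}S_NF\overset d\to\sigma\,\cS(0,1)$.
\end{theorem}
\begin{proof}
By (\ref{volt}), the operator $\sum_sD_s^*D_s$ depends continuously on the kernel, so ellipticity is an open condition. For density, start from a finitely supported kernel. Add to each $X^i$ a small linear term with summable coefficients, nonzero on an infinite set of sites. Choose these $d$ sets disjoint from each other and from the sites already used. The linear part has $p=d$, and at the new sites $D_s$ is the operator of the linear part. Steps 2 and 3 of the proof of Theorem \ref{bound} show that the new kernel is elliptic.

Now let the kernel be elliptic, and let $f$ be a polynomial in $X$. Truncating the kernel and using Lemma \ref{der}, we obtain the first two relations of (\ref{chain}) for all $s$, with $\partial f=(\partial_if)_{i\le d}$. Lemma \ref{band} gives $\|\partial f\|_\star\le C\|f\|_2$. Then (\ref{width}) gives
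\[
\|P_sf\|_2\le\|D_s\partial f\|_\star\le C\|D_s\|\,\|f\|_2 .
\]
This extends to $F$ by density, so $F=\sum_sP_sF$ is anchored. The proofs of Lemma \ref{transfer} and Theorem \ref{clt} now apply with $W=0$ and $R=F$.
\end{proof}

Boundedness, on the other hand, cannot be weakened to a moment condition. A rare large value of $X_0$ can reveal which innovation caused it, much as the binary digits do in the classical example of the introduction.

\begin{proposition}
Let $\Psi:[0,\infty)\to[0,\infty)$ be increasing. There is a symmetric law $\nu$ with finite variance and $\int\Psi(|x|)\,d\nu(x)<\infty$ that has the following property. Let the $\xi_r$ be free with law $\nu$, and let $X_j=\sum_{k\ge0}2^{-k}\xi_{j-k}$. For every positive sequence $b_N=o(N)$ there is a real function $U$, with $U(X_0)$ centered and square-integrable, such that
\[
\limsup_{N\to\infty}\frac1{b_N}\Big\|\sum_{j=1}^NU(X_j)\Big\|_2=\infty .
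\]
\end{proposition}
\begin{proof}
Let $\nu$ give mass $\pi_n>0$ to each of the points $\pm x_n$, where $x_n=n!$ and $n\ge1$. Choose $\pi_n$ decreasing so fast that both moment conditions hold and $\sum_{l>n}x_l\pi_l\le\pi_n$. We fix $N$ and let $n\to\infty$. Put
\[
\theta=2^{-N}x_n,\qquad e=1_{(\theta,\infty)}(X_0),\qquad F=e-\phi(e),\qquad\chi_r=1_{\{x_n\}}(\xi_r).
\]

We first bound $\|F\|_2$. Let $t_k=2^{k/2}\theta/4$, and let $e'$ be the meet of the projections $1_{[-t_k,t_k]}(\xi_{-k})$, $k\ge0$. Then $\|X_0e'\|\le\sum_k2^{-k}t_k<\theta$, so $e\wedge e'=0$ and $\phi(e)\le\phi(1-e')$. For large $n$ we have $x_{n-1}\le t_0$, and therefore
\[
\|F\|_2^2\le\phi(e)\le\sum_k\nu(|x|>t_k)\le\sum_{l\ge n}2\pi_l\Big(2N+5+2\log_2\frac{x_l}{x_n}\Big)\le32N\pi_n .
\]

Next let $0\le k<N$. By freeness,
\[
\|(X_0-2^{-k}x_n)\chi_{-k}\|_2^2=\|X_0-2^{-k}\xi_{-k}\|_2^2\,\pi_n\le C\pi_n .
\]
Since $2^{-k}x_n\ge2\theta$, it follows that $\|(1-e)\chi_{-k}\|_2^2\le C\pi_n/\theta^2$. Thus $\phi(F\chi_{-k})=(1-o(1))\pi_n$. For every $r$ we also have $\phi(F\chi_r)\ge-\phi(e)\pi_n=-o(\pi_n)$. Hence $\phi((S_NF)\chi_r)\ge(N-r+1-o(1))\pi_n$ for $1\le r\le N$. The vectors $\chi_r-\pi_n$ are orthogonal, with squared norm at most $\pi_n$. For large $n$, Bessel's inequality gives
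\[
\|S_NF\|_2^2\ge N^3\pi_n/3\ge N^2\|F\|_2^2/96 .
\]
So $S_N$ has norm at least $N/10$ on the real centered square-integrable functions of $X_0$. The uniform boundedness principle completes the proof.
\end{proof}

We do not know whether ellipticity can be dropped for Volterra kernels of order at least two. For order one, Theorem \ref{clt} shows that it can.

\end{document}
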